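\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\An}{\mathbf{An}}
\newcommand{\SRM}{\texttt{ESS-SRM}}
\newcommand{\CRM}{\texttt{ESS-CRM}}
\newcommand{\UCB}{\texttt{UCB}}

\begin{document}
\title{When Do Observations Reveal the Best Atomic Intervention?\\ A Complete Criterion for Graphs with Unobserved Confounders}
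\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal bandit algorithms that estimate rewards from observational samples usually assume that the effect of every intervention is identifiable. We ask on which causal graphs the observations determine the \emph{best} atomic intervention, and give a complete criterion that can be checked in polynomial time. Call an intervenable ancestor $X$ of the reward \emph{essential} if, once the edges into $X$ are removed, no other intervenable node d-separates $X$ from the reward. The best atomic intervention is identifiable if and only if the effect of every essential node is identifiable. The same criterion characterizes the graphs on which constant cumulative regret is achievable whenever the observational arm is optimal, a guarantee that Maiti, Nair and Sinha gave for graphs without unobserved confounders. On every other graph we prove a logarithmic lower bound. The criterion for the best intervention extends to observations combined with any family of experiments, and choosing the fewest nodes to experiment on is NP-hard. All our lower bounds use binary observable variables and strictly positive distributions.
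\end{abstract}

\section{Introduction}

A Causal Bayesian Network (CBN) describes how a system responds when some of its variables are set from outside \cite{Pearl09}. In the causal bandit problem \cite{LLR16}, a learner knows the graph of a CBN but not its probabilities, and looks for the atomic intervention that maximizes the mean of a reward node $Y$. One of the arms, the \emph{observational arm}, leaves the system alone. Maiti, Nair and Sinha \cite{MNS21} put this arm to two uses. On graphs with unobserved confounders (UCs), they estimate all the rewards at once from its samples. On graphs without UCs, they obtain constant cumulative regret whenever it is optimal. Both results rest on identifiability: the reward of every arm must be a function of the observational distribution.

A bandit learner, however, only needs to name one optimal arm. This suggests the following question. \emph{On which graphs does the observational distribution determine the best atomic intervention, and on which graphs does the constant regret guarantee survive the presence of UCs?}

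\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth]
\foreach \s/\n in {0/1,6/2}{
 \node (W\n) at (\s+1.5,1.2) {$W$}; \node (X\n) at (\s,0) {$X$};
 \node (Z\n) at (\s+1.5,0) {$Z$}; \node (Y\n) at (\s+3,0) {$Y$};
 \draw[->] (W\n)--(X\n); \draw[->] (X\n)--(Z\n);
 \draw[->] (Z\n)--(Y\n); \draw[->] (W\n)--(Y\n);
 \draw[<->,dashed] (X\n) to[bend right=50] (Z\n);
 \node at (\s-0.4,1.2) {$\G_{\n}$};}
\draw[->] (W2)--(Z2);
\end{tikzpicture}
\caption{The intervenable nodes are $X$ and $Z$. The dashed edge is a UC.}
\label{fig:two}
\end{figure}

As an example, suppose a health authority can regulate either remote work ($X$) or social contact ($Z$), and that welfare ($Y$) depends on contact and on the season ($W$). Fig.~\ref{fig:two} shows two possible graphs. In both, the effect of $Z$ is identifiable, the effect of $X$ is not, and $X$ acts on $Y$ only through $Z$. Yet the answers differ. On $\G_1$, passive surveys determine the best measure. On $\G_2$, no amount of survey data is guaranteed to reveal even whether some measure beats doing nothing.

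\subsection{Our Contributions}

We answer the question for every semi-Markovian graph and every set of intervenable nodes. The terms used below are defined in Sec.~\ref{sec:model}.

\medskip\noindent\textbf{Simple Regret Minimization}: We show that the essential nodes are exactly the nodes at which an intervention can be the unique optimal arm (Theorem~\ref{thm:ess}). If their effects are identifiable, then observations alone give $O(1/\sqrt T)$ simple regret (Theorem~\ref{thm:ub}). This can happen when all but one of the intervenable nodes have unidentifiable effects.

\medskip\noindent\textbf{Lower Bound on Simple Regret}: Our main result is the converse (Theorem~\ref{thm:lb}). If some essential node has an unidentifiable effect, then there are two positive CBNs with the same observational distribution and no common optimal arm. Both directions remain true when the learner may also run an arbitrary family of experiments (Corollary~\ref{cor:main}). Testing a given family takes polynomial time, while finding a smallest set of nodes to experiment on is NP-hard (Theorem~\ref{thm:np}).

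\medskip\noindent\textbf{Cumulative Regret Minimization}: When the criterion holds for observations alone, we give an algorithm with constant regret on every positive CBN whose observational arm is optimal, and logarithmic regret on all other CBNs. When it fails, constant regret on a certain such CBN forces linear regret on another (Theorem~\ref{thm:crm}).

\subsection{Related Work}

Constant regret for an optimal observational arm appears in \cite{NPS21} for graphs without backdoor paths and in \cite{MNS21} for graphs without UCs. Jamshidi et al.\ \cite{JEK24} bound the cumulative regret under UCs, assuming that every intervenable node has an identifiable effect. Xiong and Chen \cite{XC23} estimate rewards from observations through admissible sequences. Sawarni et al.\ \cite{SMSB23} avoid identifiability by exploring with non-atomic interventions. For general structured bandits it is known that bounded regret depends on whether the samples of optimal arms rule out the competing instances \cite{GL97,LM14,JZ20}. Our bandit arguments are standard ones from that literature. The new part is the characterization of the graphs.

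Identifiability of a \emph{given} effect is completely understood, from observations \cite{TP02,HV06,SP06} and from arbitrary experiments \cite{LCB19,KMEK22}. Akbari et al.\ \cite{AEK22} proved that designing the cheapest experiments for a given effect is NP-hard, and our description of hedges follows theirs. These results do not settle our question, since two CBNs can disagree on an effect and agree on the best arm. For a given data set, bounds on the effects can sometimes exclude arms \cite{ZB17,RJHK26}. For instrumental variable models, \cite{CT21} studies when an optimal treatment rule is identifiable. We know of no earlier complete graphical criterion for the best atomic intervention.

Lee and Bareinboim \cite{LB18,LB19} characterized the possibly optimal interventions when any subset of the manipulable nodes may be set. Simoes et al.\ \cite{SFDO25} did so for single-node \emph{conditional} interventions without UCs. Theorem~\ref{thm:ess} is the counterpart for the arms of \cite{MNS21}. The use of a d-separating node as a proxy for the reward is familiar \cite{BWR22}. Our constructions borrow the idea of parity mechanisms from \cite{SP06,LB18}, and that of small product perturbations along hidden variables from Evans \cite{Evans18}.

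\section{Model and Preliminaries}\label{sec:model}

\textbf{Causal Bayesian Network}: A causal graph $\G$ is a directed acyclic graph with observable nodes $\bV$ and some hidden nodes. As in \cite{MNS21}, it is semi-Markovian. Each hidden node has no parents and two observable children, and is drawn as a bi-directed edge. Observable nodes take values in $\{-1,+1\}$, and hidden nodes in arbitrary finite sets.

A CBN on $\G$ gives each hidden node an independent law. It gives each $V\in\bV$ a conditional mean $f_V\in[-1,1]$, which is a function of the observable and hidden parents of $V$. For $E\subseteq\bV$, the probability of seeing the assignment $\bv$ under $do(E=\bv_E)$ is
\begin{equation}\label{eq:trunc}
P_E(\bv)=\sum_{\bu}\PP(\bu)\prod_{V\in\bV\setminus E}\frac{1+vf_V}{2},
\end{equation}
where $\bu$ ranges over the hidden values and $v$ is the value of $V$ in $\bv$. Note that $P_E\ge P_\emptyset$. The CBN is \emph{positive} if $P_\emptyset>0$ everywhere. It is \emph{soft} if $|f_V|<1$ everywhere for all $V$. Soft CBNs are positive.

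\medskip\noindent\textbf{Causal Bandits}: The learner knows $\G$, the reward node $Y\in\bV$ and the intervenable nodes $\bX\subseteq\bV\setminus\{Y\}$. The arms are the observational arm $a_0=do()$ and the arms $a_{X,x}=do(X=x)$ for $X\in\bX$ and $x=\pm1$. A pull reveals all the observable nodes. We write $\mu_a$ for the mean of $Y$ under arm $a$, abbreviated $\mu_0$ and $\mu_{X,x}$. We put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$.

\medskip\noindent\textbf{Simple Regret}: A \emph{design} is a family $\cE$ of subsets of $\bV\setminus\{Y\}$ that contains $\emptyset$. An \emph{$\cE$-algorithm} performs $T$ experiments of the form $do(E=\mathbf e)$ with $E\in\cE$, possibly adaptively, and returns an arm $\widehat a$. Its simple regret is $r(T)=\E[\Delta_{\widehat a}]$. Pure observation is the design $\{\emptyset\}$.

\medskip\noindent\textbf{Cumulative Regret}: An algorithm that pulls arm $a_t$ in round $t$, with all arms available, has cumulative regret $R(T)=\sum_{t\le T}\E[\Delta_{a_t}]$.

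\medskip\noindent\textbf{Essential Nodes}: All paths in this paper are directed and may start at hidden nodes. Every node counts as its own ancestor and descendant. For an ancestor $X\in\bX$ of $Y$, let $\G_X$ be obtained from $\G$ by deleting the edges into $X$, and then all the nodes that have no path to $Y$. Let $D_X$ be the set of observable nodes of $\G_X$ other than $X$.

\begin{definition}
A \emph{confounder} of a node $Z$ in $\G_X$ is a proper ancestor of $Z$ that has a path to $Y$ avoiding $Z$. A node with no confounder is \emph{unconfounded}. A node \emph{screens} $X$ if it is an unconfounded proper descendant of $X$ in $\G_X$. A node $X\in\bX$ is \emph{essential} if it is an ancestor of $Y$ and no node of $\bX$ screens it. We write $\cA^*$ for the set consisting of $a_0$ and the arms at essential nodes.
\end{definition}

For $Z\ne X,Y$, screening is the same as d-separation of $X$ from $Y$ by $Z$ in $\G_X$. The proofs use only the definition above.

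\medskip\noindent\textbf{Hedges}: A set of observable nodes is \emph{c-connected} if it is connected by the bi-directed edges inside it. The maximal c-connected subsets of a set are its \emph{c-components}. Let $S$ be nonempty and c-connected. A \emph{hedge over $S$} is a c-connected set $F\supsetneq S$ in which every node has a path to $S$ inside $F$. A set $E$ \emph{resolves} $S$ if $E\cap S=\emptyset$ and $E$ meets every hedge over $S$. In particular, $\emptyset$ resolves $S$ exactly when there is no hedge over $S$.

\begin{definition}\label{def:adequate}
A design $\cE$ is \emph{adequate} if, for every essential node $X$, every c-component of $D_X$ is resolved by some $E\in\cE$.
\end{definition}

For a single $X$, this is the known criterion for identifying the effect of $X$ on $Y$ \cite{SP06,LCB19,KMEK22}. Adequacy imposes it at the essential nodes only. It can be checked in polynomial time, since screening is a reachability test and Lemma~\ref{lem:prune} decides whether $E$ resolves $S$.

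\section{Simple Regret for General Graphs}

We first determine which arms can matter.

\begin{theorem}\label{thm:ess}
(a) In every CBN on $\G$, some arm of $\cA^*$ is optimal.

(b) For every essential node $X$, there is a positive CBN on $\G$ whose unique optimal arm is $a_{X,+1}$.
\end{theorem}

Part (a) holds because a reward at a screened node is an average of the two rewards at the node that screens it. Part (b) needs a single CBN in which all the other arms lose at once. The proof is in Appendix~\ref{app:ess}. Part (a) leads to the following algorithm.

\begin{algorithm}[h]
\caption{\SRM\ (best arm identification from an adequate design)}
\begin{algorithmic}[1]
\State Compute $\cA^*$.
\State Split the $T$ rounds equally among the experiments $do(E=\mathbf e)$, $E\in\cE$, and form the empirical tables $\widehat P_E$.
\State If some table has a zero entry, return $a_0$.
\State Compute the estimates $\widehat\mu_a$, $a\in\cA^*$, of Lemma~\ref{lem:est}, and return a maximizer.
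\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
Let $\cE$ be adequate and $p>0$. On every CBN with $P_\emptyset\ge p$, the simple regret of \SRM\ is $O(1/\sqrt T)$. The constant depends only on $p$, the design and the known input $(\G,\bX,Y)$.
\end{theorem}

The proof is in Appendix~\ref{app:ub}.

\section{Lower Bound for Simple Regret}

Suppose that an essential node has an unidentifiable effect. The classical counterexamples create a disagreement inside a hedge and copy it to $Y$ along paths. This need not change the best arm. If the last node before $Y$ is intervenable and $Y$ copies it, then setting that node is optimal in both CBNs. The next theorem shows that a counterexample for the best arm nevertheless always exists.

\begin{theorem}\label{thm:lb}
Suppose $\cE$ is not adequate. Then there are soft CBNs $\cC_-$ and $\cC_+$ on $\G$, a set $\cR$ of arms with $a_0\notin\cR$, and $\delta>0$, such that:
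\begin{enumerate}
\item[(a)] $\cC_-$ and $\cC_+$ have the same $P_E$ for all $E\in\cE$, and the same law under every arm outside $\cR$;
\item[(b)] in $\cC_-$, the arm $a_0$ is optimal and every arm in $\cR$ has $\Delta_a\ge\delta$;
\item[(c)] in $\cC_+$, every arm outside $\cR$ has $\Delta_a\ge\delta$.
\end{enumerate}
Hence, for every $T$, every $\cE$-algorithm has $r(T)\ge\delta/2$ on one of the two CBNs.
\end{theorem}

The proof, in Appendix~\ref{app:lb}, has two steps. Let $S$ be an unresolved c-component of $D_X$. We first build a CBN in which the mechanisms of $S$ affect the reward, but no atomic intervention improves on $a_0$. We do this by masking the intervenable nodes between $S$ and $Y$ with random signs that cancel further down. We then perturb this CBN in a way that is visible only to the interventions that resolve $S$. The perturbation is a signed sum over all hedges, with M\"obius coefficients, and its two signs give $\cC_-$ and $\cC_+$.

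\begin{corollary}\label{cor:main}
The following are equivalent, where ``determine'' refers to the class of positive CBNs on $\G$.
\begin{enumerate}
\item[(i)] $\cE$ is adequate.
\item[(ii)] The tables $(P_E)_{E\in\cE}$ determine the rewards of all arms in $\cA^*$.
\item[(iii)] Some function of these tables is always an optimal arm.
\item[(iv)] The tables determine $\mu^*$.
\item[(v)] The tables determine whether $a_0$ is optimal.
\item[(vi)] Some $\cE$-algorithm has $r(T)\to0$ on every positive CBN.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:est} shows that (i) implies (ii). Theorem~\ref{thm:ess}(a) shows that (ii) implies (iii), (iv) and (v). Theorem~\ref{thm:ub} shows that (i) implies (vi). If (i) fails, the two CBNs of Theorem~\ref{thm:lb} refute each of (iii)--(vi).
\end{proof}

When observation is not enough, one would like to experiment on as few nodes as possible. By Corollary~\ref{cor:main} this is a hitting set problem. The next theorem, proved in Appendix~\ref{app:np}, shows that the causal structure does not make it easy.

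\begin{theorem}\label{thm:np}
Given $(\G,\bX,Y)$, it is NP-hard to find a smallest $\mathbf Z\subseteq\bX$ such that observations and atomic experiments on $\mathbf Z$ determine an optimal arm.
\end{theorem}

\section{Cumulative Regret in General Graphs}

When $\{\emptyset\}$ is adequate, the observational arm can test its own optimality. The algorithm \CRM\ keeps observing while the test passes. After each failure, it hands a block of rounds to one persistent copy of \UCB\ \cite{ACF02}, which runs on all arms and uses only its own samples. The tolerance $s^{-1/4}$ in the test allows other arms to tie with $a_0$.

\begin{algorithm}[h]
\caption{\CRM\ (cumulative regret minimization)}
\begin{algorithmic}[1]
\State Set $j=0$.
\For{$s=1,2,\dots$}
\State Pull $a_0$. Compute $\widehat\mu_a$, $a\in\cA^*$, from the $s$ samples collected at this step so far.
\If{the empirical table has a zero entry, or $\max_{a\in\cA^*}\widehat\mu_a>\widehat\mu_0+s^{-1/4}$}
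\State Set $j=j+1$ and run \UCB\ for $2^j$ further rounds.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:crm}
(a) Suppose $\{\emptyset\}$ is adequate. Then \CRM\ has $R(T)=O(1)$ on every positive CBN in which $a_0$ is optimal, and $R(T)=O(\log T)$ on every CBN. The constants depend on the CBN.

(b) Suppose $\{\emptyset\}$ is not adequate, and take $\cC_\pm$ from Theorem~\ref{thm:lb}, so that $a_0$ is optimal in $\cC_-$. An algorithm with bounded regret on $\cC_-$ has regret $\Omega(T)$ on $\cC_+$. An algorithm with regret $O(T^\alpha)$ on $\cC_+$, for some $\alpha<1$, has regret $\Omega(\log T)$ on $\cC_-$.
\end{theorem}

The proof is in Appendix~\ref{app:crm}. A graph without UCs has no hedges, so part (a) recovers the constant regret guarantee of \cite{MNS21} for positive CBNs.

\section{Examples}

We now work out the graphs of Fig.~\ref{fig:two}. In both, $D_Z=\{W,Y\}$ touches no bi-directed edge, while $\{X,Z\}$ is a hedge over the c-component $\{Z\}$ of $D_X$.

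\medskip\noindent\textbf{Example 1 (Observation Suffices):} In $\G_1$, once the edges into $X$ are removed, $W$ no longer reaches $Z$. So $Z$ screens $X$, and $\{\emptyset\}$ is adequate. The observational arm can be the unique optimum. Let $W$ be uniform, and let $X$, $Z$ and $Y$ be noisy copies of $W$, $X$ and $ZW$. Then $\mu_0>0$, and every intervention has reward $0$.

Now replace $X$ by an intervenable chain $X_1\to\dots\to X_{N-1}$, and confound every pair among $X_1,\dots,X_{N-1},Z$. The node $Z$ still screens every $X_i$. So Theorems~\ref{thm:ub} and \ref{thm:crm}(a) apply, although $N-1$ of the $N$ intervenable nodes have unidentifiable effects.

\medskip\noindent\textbf{Example 2 (Observation Fails):} In $\G_2$, the node $W$ remains a confounder of $Z$, so $X$ is essential. Let $W$ and the hidden node $U$ be uniform signs, and put
\[
f_X=\tfrac12U,\qquad f_Z=W\Big(\tfrac12+\varepsilon\big(\tfrac12-XU\big)\Big),\qquad f_Y=\tfrac12ZW,\qquad \varepsilon=\pm\tfrac14 .
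\]
Since $\E[XU\mid X,W]=\frac12$, the observational distribution does not depend on $\varepsilon$. We have $\mu_0=\frac14$, $\mu_{Z,z}=0$ and $\mu_{X,x}=\frac{1+\varepsilon}{4}$. Thus $a_0$ is the unique optimal arm for $\varepsilon=-\frac14$, and is suboptimal for $\varepsilon=\frac14$.

\section{Conclusion}

The best atomic intervention is identifiable exactly when the effects of the essential nodes are. The same condition marks the exact reach of constant regret for an optimal observational arm.

Our results are qualitative in two respects. The upper bounds assume a positive observational distribution and do not optimize the dependence on the graph. The gap $\delta$ in Theorem~\ref{thm:lb} may be very small on large graphs. It would be interesting to determine the largest possible gap for each graph, and to find the corresponding criterion when the arms may set a bounded number of nodes.

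\appendix

\section{Preliminary Lemmas}

Besides Hoeffding's inequality and Menger's theorem, we use the next two known lemmas. For $B\subseteq\bV$, write $Q[B]=P_{\bV\setminus B}$. Let $B_{\le V}$ and $B_{<V}$ denote the initial segments of $B$ in a fixed topological order.

\begin{lemma}[Tian and Pearl \cite{TP02}]\label{lem:tian}
(a) If $B'\subseteq B$ contains every parent in $B$ of its own nodes, then $Q[B']=\sum_{\bv_{B\setminus B'}}Q[B]$.

(b) $Q[B]$ is the product of $Q[S]$ over the c-components $S$ of $B$. In a positive CBN, each of these satisfies $Q[S]=\prod_{V\in S}Q[B_{\le V}]/Q[B_{<V}]$.
\end{lemma}

\begin{lemma}[{\cite{ACF02}; \cite[Theorem 14.2 and Lemma 15.1]{LS20}}]\label{lem:bandit}
(a) On a fixed bandit instance with bounded rewards, \UCB\ has regret $O(1+\log t)$ after $t$ rounds, for all $t\ge1$.

(b) Run one algorithm for $T$ rounds on two instances with arm laws $(\nu_a)$ and $(\nu'_a)$, and let $N_a$ count the pulls of $a$. For every event $H$,
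\[
\PP(H)+\PP'(H^c)\ge\tfrac12\exp\Big(-\sum_a\E[N_a]\,\mathrm{KL}(\nu_a,\nu_a')\Big).
\]
\end{lemma}

The following two facts about hedges are also standard. We include their short proofs.

\begin{lemma}\label{lem:prune}
Whether $E$ resolves $S$ can be decided in polynomial time. If it does, then in all positive CBNs $Q[S]$ is given by one fixed expression in the entries of $P_E$, built from sums, products and quotients.
\end{lemma}
\begin{proof}
We may assume $E\cap S=\emptyset$. Start from $B=\bV\setminus E$. Alternately replace $B$ by the set of its nodes with a path to $S$ inside $B$, and by its c-component containing $S$, until nothing changes. A hedge over $S$ disjoint from $E$ survives every step. The final set is either $S$ or such a hedge. Hence it is $S$ exactly when $E$ resolves $S$. Lemma~\ref{lem:tian} expresses each new $Q[B]$ through the previous one.
\end{proof}

\begin{lemma}\label{lem:containsX}
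Let $S$ be a c-component of $D_X$. Every hedge over $S$ contains $X$. Hence $\{X\}$ resolves $S$, and if $S$ has a hedge then $S$ contains a descendant of $X$.
\end{lemma}
\begin{proof}
If a hedge $F$ avoided $X$, each of its nodes would reach $S$, and then $Y$, without meeting $X$. Then $F$ would be a c-connected subset of $D_X$ larger than $S$, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:ess}}\label{app:ess}

\subsection{Part (a)}

If $X$ is not an ancestor of $Y$, then $\mu_{X,x}=\mu_0$. Suppose next that $Z\in\bX$ screens $X$. Let $B$ be the set of nodes of $\G_X$ that are not ancestors of $Z$ in $\G_X$. Then $Y\in B$ and $X\notin B$. No proper ancestor of $Z$ has a child in $B$, since it would then be a confounder of $Z$. So all the parents in $\G$ of nodes of $B$ lie in $B\cup\{Z\}$.

Under $do(X=x)$, we can therefore sample the ancestors of $Z$ first, and then sample $B$ from the value of $Z$ alone. Under $do(Z=z)$, the set $B$ is sampled by the same rule. Thus
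\[
\mu_{X,x}=\sum_z\PP\big(Z=z\mid do(X=x)\big)\,\mu_{Z,z}\le\max_z\mu_{Z,z}.
\]
The node $Z$ is an intervenable ancestor of $Y$ and a proper descendant of $X$. Repeating the argument therefore ends at an essential node. \qed

\subsection{Circuits}

The construction for part (b) is also used for Theorem~\ref{thm:lb}, so we give it in a form that covers both. Fix an essential node $X$. In the rest of this appendix, paths, confounders and the ancestor sets $\An(\cdot)$ refer to $\G_X$. Let $K$ be either
\[
\{X\}\qquad\text{or}\qquad\text{a c-component of $D_X$ that contains a descendant of $X$.}
\]
Let $d_0,d_1,\dots,d_k=Y$ be the nodes that lie on every path from $K$ to $Y$, in topological order.

\begin{observation}\label{obs}
(a) No confounder of any $d_i$ is a descendant of $K$.

(b) If $d_i\to d_{i+1}$ is not an edge, there are two internally disjoint paths from $d_i$ to $d_{i+1}$.
\end{observation}
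\begin{proof}
(a) Such a confounder would lie on a path from $K$ to $Y$ that avoids $d_i$. (b) An interior node common to all paths from $d_i$ to $d_{i+1}$ would lie on all paths from $K$ to $Y$. There is no such node, so Menger's theorem applies.
\end{proof}

\begin{definition}
A \emph{circuit with output $M$} is a subgraph of $\G_X$ whose nodes are divided into \emph{gates} and \emph{sources}, such that:
\begin{enumerate}
\item[1.] $M$ is a gate with no outgoing edge, and every other gate has exactly one outgoing edge;
\item[2.] every source has no incoming edge and exactly two outgoing edges, and hence exactly two paths to $M$;
\item[3.] every gate other than $M$ is \emph{masked}, meaning that it lies on exactly one of the two paths of some source.
\end{enumerate}
\end{definition}

The single node $M$ is a circuit. A gate other than the output has an incoming edge, so it is observable and different from $X$.

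\begin{lemma}\label{lem:circuit}
Let $i\le j$. Suppose that $d_j$ is unconfounded and that each of $d_i,\dots,d_{j-1}$ has a confounder. Then there is a circuit with output $d_j$ in which $d_i$ is a gate and every source is a confounder of one of $d_i,\dots,d_{j-1}$.
\end{lemma}
\begin{proof}
We grow the circuit while lowering an index $q$ from $j$ to $i$. We maintain that $d_q$ is a gate and that, if $q>i$,
\begin{equation}\label{eq:inv}
\text{no ancestor of a source is an ancestor of }d_{q-1}.
\end{equation}
Initially the circuit is the single node $d_j$. Suppose $q>i$.

\emph{Choosing a source.} For a confounder $W$ of $d_{q-1}$, let $\ell(W)$ be the least $\ell\ge i$ with $W\in\An(d_\ell)$. Among the confounders with the smallest value of $\ell$, let $W$ be the last in topological order. Put $q'=\ell(W)\le q-1$. By Observation~\ref{obs}(a), $W\ne d_{q'}$.

Let $\pi_1$ be a path from $W$ through $d_{q'}$ to $d_{q-1}$. The node $W$ has a path to $Y$ that avoids $d_{q-1}$. This path passes through $d_j$, because $d_j$ is unconfounded. Let $\pi_2$ be its part up to $d_j$.

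The paths $\pi_1$ and $\pi_2$ share only $W$. Indeed, another common node $W'$ would be a confounder of $d_{q-1}$. By Observation~\ref{obs}(a) it would precede $d_{q'}$ on $\pi_1$. Then $\ell(W')\le q'$ and $W'$ is later than $W$, contrary to the choice of $W$.

\emph{Reaching the circuit.} If $d_{q-1}\to d_q$ is an edge, append it to $\pi_1$. Otherwise take internally disjoint paths $\sigma_1,\sigma_2$ from $d_{q-1}$ to $d_q$. If $\pi_2$ meets the interior of one of them, name them so that the first such meeting is with $\sigma_2$, and let $\pi_2$ follow $\sigma_2$ from there to $d_q$. Whether or not this happens, append $\sigma_1$ to $\pi_1$. Now both paths end in the circuit, and they share only $W$ and possibly $d_q$. Cut each at its first node in the circuit.

Every circuit node is $d_j$ or a descendant of a source. By \eqref{eq:inv}, none is an ancestor of $d_{q-1}$. So $W$ is new, and $d_{q'}$ remains an interior node of $\pi_1$. Also, $W\in\An(d_{q-1})$, so by \eqref{eq:inv} both paths end at gates. Add the two paths, with $W$ as a source and their interior nodes as gates. The new gates are masked by $W$. The paths of the old sources are unchanged, so the old gates stay masked.

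\emph{The invariant.} Suppose $q'>i$. Every ancestor of $W$ is a confounder of $d_{q-1}$. By the minimality of $q'$, none is an ancestor of $d_{q'-1}$. The same holds for the ancestors of the old sources, by \eqref{eq:inv}. So we may continue with $q'$ in place of $q$.
\end{proof}

Let $M_1,\dots,M_r=Y$ be the unconfounded nodes among $d_0,\dots,d_k$, in order. Each is a descendant of $X$. Since $X$ is essential,
\begin{equation}\label{eq:outputs}
\text{no $M_i$ is intervenable, except that $M_1=X$ when $K=\{X\}$.}
\end{equation}

\begin{lemma}\label{lem:first}
There is a circuit $\Gamma_1$ with output $M_1$ in which every node of $K$ is a gate.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:circuit} gives a circuit with output $M_1$ in which $d_0$ is a gate. If $|K|=1$, then $K=\{d_0\}$ and we are done. Let $|K|\ge2$. By Observation~\ref{obs}(a), no path from $K$ meets a source.

Suppose first that $K$ contains no gate. No single node outside the circuit meets all the paths from $K$ to the circuit, since it would lie before $d_0$ on all paths from $K$ to $Y$. By Menger's theorem, there are two paths from distinct nodes of $K$ that end at their first gate and share no node outside the circuit. Add them, with their new nodes as gates.

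Whether or not this step was needed, now treat the remaining nodes of $K$ one at a time. For each, add a path from it to the first gate that it meets, again with the new nodes as gates. Finally, add as a source every hidden node whose two children are in $K$, unless it is a source already.

It remains to show that each new gate $Z$ is masked. Let $K_Z$ be the set of nodes of $K$ whose path to $M_1$ in the circuit passes through $Z$. This set is nonempty and consists of new gates. It is not all of $K$: either $K$ contains an old gate, or the first two added paths share no new gate. As $K$ is c-connected, some hidden node has one child in $K_Z$ and one in $K\setminus K_Z$. This node is a source, and it masks $Z$.
\end{proof}

For $2\le i\le r$, write $M_{i-1}=d_q$. By Lemma~\ref{lem:circuit}, choose a circuit $\Gamma_i$ with output $M_i$ in which $d_{q+1}$ is a gate. Every path from $\An(M_{i-1})$ to $Y$ passes through $M_{i-1}$, and hence through $d_{q+1},\dots,d_k$. So no source of $\Gamma_i$ lies in $\An(M_{i-1})$, and therefore no node of $\Gamma_i$ does.

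We join $M_{i-1}$ to $\Gamma_i$ by a \emph{link}. If $M_{i-1}\to d_{q+1}$ is an edge, the link is this edge. Otherwise it consists of the two paths of Observation~\ref{obs}(b), each cut at its first node in $\Gamma_i$. That node is a gate, by Observation~\ref{obs}(a). The interior nodes of the two cut paths are called \emph{relays}. The circuit $\Gamma_i$ and its relays lie in $\An(M_i)\setminus\An(M_{i-1})$, while $\Gamma_1$ lies in $\An(M_1)$. So different values of $i$ use disjoint nodes. All nodes of $\G$ that are not gates, sources or relays are called \emph{idle}.

\subsection{The masked CBN and part (b)}\label{app:masked}

Choose $\rho\in(0,1)$ with $\rho^{|\bV|}>5/6$. Give every gate and relay an independent noise sign. Its mean is $1/2$ at the outputs $M_i$ and $\rho$ elsewhere. The \emph{masked CBN} is defined as follows.
\begin{itemize}
\item Sources and idle nodes are independent uniform signs.
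\item A relay equals its noise times its predecessor on the link.
\item A gate equals its noise times the product of its parents in its circuit, with the following extra factors. The gate at the end of a one-edge link, or of the first path of a two-path link, is multiplied by its predecessor there. The gate at the end of the second path is multiplied by its predecessor on that path with probability $3/4$, independently of everything else.
\end{itemize}
This is a soft CBN on $\G$.

Let $\lambda_i\in(0,\frac12]$ be the product of the noise means of the gates of $\Gamma_i$. Each source enters the output twice and cancels. Hence
\begin{equation}\label{eq:output}
M_i=L_i\cdot\prod(\text{noises of the gates of }\Gamma_i),
\end{equation}
where $L_1=1$, and $L_i$ is the product of the extra factors from the link for $i\ge2$. Thus $\E M_1=\lambda_1$ and $\E M_i=\varphi_i(\E M_{i-1})$, where
\[
\varphi_i(m)=\lambda_i m\quad\text{(one edge)},\qquad
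\varphi_i(m)=\lambda_i\rho_1\Big(\frac{3\rho_2}{4}+\frac m4\Big)\quad\text{(two paths)}.
\]
Here $\rho_1$ and $\rho_2$ are the products of the relay noise means on the two paths. Each $\varphi_i$ is affine and strictly increasing, and $0<\E M_i\le\frac12$ under $a_0$. The relation $\E M_i=\varphi_i(\E M_{i-1})$ holds under every arm that does not set a gate or relay of the $i$th circuit or link. Put $\varphi=\varphi_r\circ\dots\circ\varphi_2$, the identity if $r=1$.

\begin{lemma}\label{lem:rewards}
In the masked CBN, the arm $a_0$ and all arms at sources and idle nodes have reward $\varphi(\lambda_1)$. Every arm at a relay, or at a gate other than an output, has a strictly smaller reward.
\end{lemma}
\begin{proof}
Equation \eqref{eq:output} does not involve the sources or the idle nodes, which proves the first claim. For the second, consider an arm at a gate of $\Gamma_i$ or at a relay of its link. The maps $\varphi_{i+1},\dots,\varphi_r$ are strictly increasing, so it suffices to show that the arm lowers $\E M_i$.

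Suppose the arm sets a gate $Z\ne M_i$. A source that masks $Z$ then enters $M_i$ exactly once. It is uniform and independent of the other factors, so $\E M_i=0$.

Suppose the arm sets a relay. If the relay is on the first path, then $|\E L_i|\le\frac34|\E M_{i-1}|+\frac14\le\frac58$. If it is on the second path, then $|\E L_i|\le|\E M_{i-1}|\le\frac12$. Under $a_0$, on the other hand, $\E L_i\ge\frac34\rho_1\rho_2>\frac58$. In each case $\E M_i=\lambda_i\E L_i$.
\end{proof}

To prove part (b), take $K=\{X\}$, so that $M_1=X$ and $\lambda_1=\frac12$. Then $\mu_{X,\pm1}=\varphi(\pm1)$. By \eqref{eq:outputs} and Lemma~\ref{lem:rewards}, every other arm has reward at most $\varphi(\frac12)<\varphi(1)$. \qed

\section{Proof of Theorem \ref{thm:ub}}\label{app:ub}

\begin{lemma}\label{lem:est}
Let $\cE$ be adequate. For each $a\in\cA^*$, there is a fixed rational expression in the tables $(P_E)_{E\in\cE}$ that is defined on all positive tables and equals $\mu_a$ in every positive CBN.

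Let $\widehat\mu_a$ be its value on the empirical tables from $n$ samples of each experiment. For every $p>0$ there is $c>0$ such that, whenever $P_\emptyset\ge p$ and $0<\eta\le2$,
\[
\PP\Big(\text{some empirical entry is zero, or }\max_{a\in\cA^*}|\widehat\mu_a-\mu_a|>\eta\Big)\le c^{-1}e^{-cn\eta^2}.
\]
\end{lemma}
\begin{proof}
The reward $\mu_0$ is linear in $P_\emptyset$. For an essential $X$, Lemma~\ref{lem:tian} gives
\[
\mu_{X,x}=\sum_{\bv_{D_X}}y\,Q[D_X](\bv)=\sum_{\bv_{D_X}}y\prod_SQ[S](\bv).
\]
Here $S$ ranges over the c-components of $D_X$, the value of $X$ is $x$, and the remaining coordinates are fixed to $+1$. By adequacy and Lemma~\ref{lem:prune}, each $Q[S]$ has an expression in some $P_E$. These expressions use no subtraction, so they are smooth on positive tables.

All true entries are at least $p$, because $P_E\ge P_\emptyset$. On tables with entries in $[p/2,1]$, the expressions for the rewards have a common Lipschitz constant $L$ in the maximum norm. So the stated event requires some entry to be wrong by more than $\eta\min(p/4,1/L)$. Hoeffding's inequality and a union bound finish the proof.
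\end{proof}

By Theorem~\ref{thm:ess}(a), the arm returned by \SRM\ has gap at most $2\eta$ outside the event of Lemma~\ref{lem:est}. Gaps are at most $2$, so
\[
r(T)\le\int_0^1 2c^{-1}e^{-cn\eta^2}\,d\eta=O(n^{-1/2}).
\]
Finally, $n=\lfloor T/\sum_{E\in\cE}2^{|E|}\rfloor$. \qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

The following lemma applies to every soft CBN and to all experiments at once.

\begin{lemma}\label{lem:twin}
Let $\cC$ be a soft CBN on $\G$, and let $S$ be nonempty and c-connected. For $E$ disjoint from $S$, put
\[
\Lambda_E(\bv)=\sum_{\bu}\PP(\bu)\prod_{V\in S}\frac{vf_V}{2}\prod_{V\in\bV\setminus(S\cup E)}\frac{1+vf_V}{2}.
\]
For every real $\varepsilon$ of small enough absolute value, there is a soft CBN $\cC_\varepsilon$ on $\G$ whose tables satisfy, for all $E\subseteq\bV$,
\[
P^\varepsilon_E=\begin{cases}P_E+\varepsilon\Lambda_E&\text{if $E$ resolves $S$,}\\ P_E&\text{otherwise.}\end{cases}
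\]
\end{lemma}
\begin{proof}
\emph{Step 1: coefficients.} Let $\cF$ consist of $S$ and all the hedges over $S$. This family is closed under unions. Define numbers $c(F)$ recursively by
\[
\sum_{F'\in\cF,\ F'\subseteq F}c(F')=\mathbf 1\{F=S\}\qquad(F\in\cF).
\]
Suppose $E\cap S=\emptyset$. The members of $\cF$ disjoint from $E$ are exactly those contained in the largest such member. That member is $S$ if and only if $E$ resolves $S$. If $E$ meets $S$, no member is disjoint from $E$. In both cases,
\begin{equation}\label{eq:mobius}
\sum_{F\in\cF,\ F\cap E=\emptyset}c(F)=\mathbf 1\{E\text{ resolves }S\}.
\end{equation}

\emph{Step 2: an identity on each $F\in\cF$.} Every $W\in F\setminus S$ has a child in $F$. Fix one and call it $\mathrm{ch}_F(W)$. For $J\subseteq F\setminus S$ and $V\in F$, define
\[
h^{F,J}_V=\Big(\prod_{W\in J:\ \mathrm{ch}_F(W)=V}w\Big)\cdot\begin{cases}1&\text{if }V\in J,\\ f_V&\text{if }V\notin J.\end{cases}
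\]
This is a function of the parents of $V$. In the product $\prod_{V\in F}v\,h_V^{F,J}$, the value of each $W\in J$ appears once at $W$ and once at its chosen child, and $w^2=1$. So the product equals $\prod_{V\in F\setminus J}vf_V$. Summing over $J$ gives
\begin{equation}\label{eq:identity}
\sum_{J\subseteq F\setminus S}\ \prod_{V\in F}\frac{v\,h^{F,J}_V}{2}=\prod_{V\in S}\frac{vf_V}{2}\prod_{V\in F\setminus S}\frac{1+vf_V}{2}.
\end{equation}

\emph{Step 3: the new CBN.} For each pair $\iota=(F,J)$, choose a spanning tree $\tau_\iota$ of $F$ made of bi-directed edges. For each $e\in\tau_\iota$, append a new independent uniform sign $\xi_{\iota,e}$ to the value of the hidden node $e$. Choose numbers $t_{\iota,V}$, $V\in F$, of equal absolute value and with product $\varepsilon c(F)$. Define
\[
f^\varepsilon_V=f_V+\sum_{\iota=(F,J):\ V\in F}t_{\iota,V}\,h^{\iota}_V\prod_{e\in\tau_\iota:\ V\in e}\xi_{\iota,e}.
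\]
This depends only on the parents of $V$. All $t_{\iota,V}$ tend to $0$ with $\varepsilon$, so the new CBN is soft for small $|\varepsilon|$.

\emph{Step 4: its tables.} Expand the product in \eqref{eq:trunc}. Each $V\notin E$ selects either its old factor $(1+vf_V)/2$ or the term of one index $\iota$. Average over the new signs. A term survives only if, for each $\iota$, every edge of $\tau_\iota$ has both or neither of its ends selecting $\iota$. As $\tau_\iota$ is connected, the nodes that select $\iota=(F,J)$ then form either the empty set or all of $F$. In the second case $F\cap E=\emptyset$.

Any two members of $\cF$ share the nodes of $S$, so at most one index is selected. Therefore
\[
P_E^\varepsilon-P_E=\varepsilon\sum_{F\in\cF,\ F\cap E=\emptyset}c(F)\sum_\bu\PP(\bu)\Big(\sum_J\prod_{V\in F}\frac{v\,h_V^{F,J}}{2}\Big)\prod_{V\in\bV\setminus(F\cup E)}\frac{1+vf_V}{2}.
\]
By \eqref{eq:identity}, the sum over $\bu$ equals $\Lambda_E$ for every $F$ that occurs. Now apply \eqref{eq:mobius}.
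\end{proof}

We now prove the theorem. Since $\cE$ is not adequate, there are an essential $X$ and a c-component $S$ of $D_X$ that no $E\in\cE$ resolves. In particular $\emptyset$ does not resolve $S$. By Lemma~\ref{lem:containsX}, $S$ contains a descendant of $X$. Let $\cC$ be the masked CBN of Appendix~\ref{app:masked} with $K=S$.

By \eqref{eq:outputs} and Lemma~\ref{lem:rewards}, the optimal arms of $\cC$ are exactly $a_0$ and the arms at sources and idle nodes. The node $X$ has no incoming edge in $\G_X$ and is not an output. So it is a source or idle, and both of its arms are optimal.

Let $\cR$ be the set of arms $a_{Z,z}$ such that $\{Z\}$ resolves $S$. It contains the arms at $X$, by Lemma~\ref{lem:containsX}. Apply Lemma~\ref{lem:twin} to $\cC$ and $S$, and put $\cC_\pm=\cC_{\pm\varepsilon}$ for a small $\varepsilon>0$. Claim (a) is immediate.

For $a=a_{Z,z}\in\cR$, the reward in $\cC_\pm$ is $\mu_a\pm\varepsilon\beta_a$, where $\mu_a$ is the reward in $\cC$ and
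\[
\beta_a=\sum_{\bv:\ \bv_Z=z}y\,\Lambda_{\{Z\}}(\bv).
\]
To compute $\beta_a$, replace $f_V$ by $(1+s_V)f_V$ in $\cC$ for all $V\in S$. By \eqref{eq:trunc}, $\beta_a$ is the coefficient of $\prod_{V\in S}s_V$ in the resulting reward of $a$. The nodes of $S$ are gates of $\Gamma_1$, so this replacement only rescales their noise means. If $a$ is optimal in $\cC$, equation \eqref{eq:output} shows that its reward becomes
\[
\varphi\Big(\lambda_1\prod_{V\in S}(1+s_V)\Big).
\]
Hence $\beta_a=\beta$ for every such arm, where $\beta>0$ is $\lambda_1$ times the slope of $\varphi$.

The other arms of $\cR$ are strictly suboptimal in $\cC$. For small $\varepsilon$, their rewards in $\cC_-$ are at most $\mu_0-\varepsilon\beta$. The arms outside $\cR$ keep their rewards, which are at most $\mu_0$, and $a_0$ keeps the reward $\mu_0$. In $\cC_+$, the arms at $X$ have reward $\mu_0+\varepsilon\beta$. So (b) and (c) hold with $\delta=\varepsilon\beta$.

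Finally, the output of an $\cE$-algorithm has the same law in the two CBNs. The two gaps of any arm sum to at least $\delta$, and so do the two simple regrets. \qed

\section{Proof of Theorem \ref{thm:np}}\label{app:np}

We reduce from Hitting Set with all sets of size at least two, which contains Vertex Cover. Assume that every element belongs to some set. Create a node $Z_u$ for each element $u$, and join all pairs of these nodes by bi-directed edges. For each set $I=\{u_1,\dots,u_t\}$ of the instance, add
\[
W_{I,u_1}\to\dots\to W_{I,u_t}\to O_I\to Y,\qquad W_{I,u_1}\leftrightarrow O_I,
\]
and for each $u\in I$ add
\[
W_{I,u}\leftrightarrow Z_u,\qquad A_{I,u}\to Z_u\to B_{I,u}\to Y,\qquad O_I\leftrightarrow A_{I,u}\leftrightarrow B_{I,u}.
\]
The intervenable nodes are the $Z_u$ and the nodes $X_I=W_{I,u_t}$. None has an intervenable proper descendant, so all are essential. By Lemma~\ref{lem:containsX}, for each of them we need only examine the c-components that contain one of its descendants. The component $\{Y\}$ has no hedge.

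For $Z_u$, the nodes $A_{I,u}$ lie outside $D_{Z_u}$, so the remaining components to examine are the sets $\{B_{I,u}\}$. A hedge over $\{B_{I,u}\}$ contains $Z_u$, so by c-connectedness it contains $O_I$. But $O_I$ has no path to $B_{I,u}$. Hence there is no hedge.

For $X_I$, the nodes $W_{I,u}$ lie outside $D_{X_I}$, so the remaining component is
\[
S_I=\{O_I\}\cup\{A_{I,u},B_{I,u}:u\in I\}.
\]
A hedge over $S_I$ contains $W_{I,u_1}$, the only bi-directed neighbour of $S_I$. It then contains the whole chain, which is the only route from $W_{I,u_1}$ to $S_I$. Since $t\ge2$, c-connectedness forces it to contain $Z_u$ for all $u\in I$. Conversely, these nodes together with $S_I$ form a hedge. So the intervenable nodes that resolve $S_I$ are exactly $X_I$ and the $Z_u$ with $u\in I$.

The node $X_I$ resolves no other $S_{I'}$, so it can always be replaced by some $Z_u$ with $u\in I$. By Corollary~\ref{cor:main}, the smallest $\mathbf Z$ has the size of a smallest hitting set. \qed

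\section{Proof of Theorem \ref{thm:crm}}\label{app:crm}

\textbf{Part (a).} Draw in advance the infinite sequence of samples for Step 3. It determines the outcome of every test, and it is independent of the samples of \UCB. Say that test $s$ \emph{fails} if the condition in Step 4 holds.

Suppose the CBN is positive and $a_0$ is optimal. By Lemma~\ref{lem:est} with $\eta=s^{-1/4}/2$, test $s$ fails with probability at most $c^{-1}e^{-c\sqrt s/4}$. So the total number $j_\infty$ of failures has finite mean. Only the rounds of \UCB\ incur regret, and there are fewer than $2^{j_\infty+1}$ of them. Conditioning on $j_\infty$ and using Lemma~\ref{lem:bandit}(a) gives $R(T)=O(1+\E j_\infty)=O(1)$.

In every other CBN, the expected number of passed tests is finite. If the CBN is not positive, every test fails. If it is positive and $\Delta_0>0$, then by Theorem~\ref{thm:ess}(a), passing a test with $s^{-1/4}<\Delta_0/2$ requires an estimation error above $\Delta_0/4$. These probabilities are summable by Lemma~\ref{lem:est}. At most $1+\log_2T$ tests fail within $T$ rounds. So Step 3 is executed $O(\log T)$ times in expectation, and \UCB\ adds regret $O(\log T)$.

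\medskip\noindent\textbf{Part (b).} Let $R_\pm$ be the regrets on $\cC_\pm$ after $T$ rounds, and let $N$ count the pulls of arms in $\cR$. Theorem~\ref{thm:lb} gives
\[
R_-\ge\delta\,\E_-[N],\qquad R_+\ge\delta\,\E_+[T-N].
\]
Arms outside $\cR$ have the same law in both CBNs. Both CBNs are soft, so the divergences of the arms in $\cR$ are at most some finite $\kappa>0$. Lemma~\ref{lem:bandit}(b) with $H=\{N>T/2\}$ yields
\[
R_-+R_+\ge\frac{\delta T}{2}\big(\PP_-(H)+\PP_+(H^c)\big)\ge\frac{\delta T}{4}\,e^{-\kappa R_-/\delta}.
\]
If $R_-$ is bounded, then $R_+=\Omega(T)$. Now let $R_+=O(T^\alpha)$, where we may take $0<\alpha<1$. For each $T$, either $R_-\ge T^\alpha$, or the last display gives $R_-\ge\frac\delta\kappa(1-\alpha)\ln T-O(1)$. \qed

\end{document}
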